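# A Subexponential Time Incremental Algorithm for Regular Grammar Inference without Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs an incremental learner of regular grammars, aided by membership queries, to remain consistent with every example it has seen. The *ID*-based algorithm *IID* was claimed to do this in polynomial time and space while discarding the examples it classifies correctly. We show that no algorithm can do so, and that the true cost lies strictly between polynomial and exponential. Given a bound $N$ on the number of states, and examples of length polynomial in $N$, our algorithm never forgets an example, works in polynomial space however many examples arrive, and spends time $2^{O(\sqrt N\log N)}$ on each. Conversely, every learner that does not forget needs $2^{\Omega(\sqrt N)}$ bits of memory or $2^{\Omega(\sqrt N)}$ queries per example. We determine the trade-off between the two resources up to logarithmic factors in the exponents, and prove that without the bound on the number of states the cost is exponential.

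**Keywords:** grammar inference, finite state automata, incremental algorithms, membership queries, forgetting, memory lower bounds

## 1 Introduction

An incremental learner of a regular grammar receives labeled strings one at a time and maintains a deterministic finite automaton (DFA) as its hypothesis. A basic requirement is that the hypothesis agree with all the strings received so far. There are two familiar ways to meet it. The learner may keep all the examples [Dupont, 1996; Sindhu & Meinke, 2012]. Or, if it has a teacher who answers membership queries and knows a bound $N$ on the number of states, it may identify the target outright, which takes $2^{\Theta(N)}$ queries [Vasilevskii, 1973; Angluin, 1981].

The *IID* algorithm [Parekh, Nichitiu & Honavar, 1997] proposes a third way: discard the examples that agree with the current hypothesis, and rely on the teacher to keep later hypotheses from contradicting them. Theorem 2 of that paper asserts that this succeeds. The assertion is false (Section 3), but it suggests a question that does not appear to have been studied. *How many membership queries does it take to replace the memory of past examples?*

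For examples of length at most $m$, where $N\le m\le N^{O(1)}$, we give the following answers.

- If $N$ is known, polynomial space and $2^{O(\sqrt N\log N)}$ time per example suffice (Theorems 1–3). To our knowledge, the best previous bound in polynomial space was the $2^{O(N)}$ of exhaustive testing.
- A learner with $s$ bits of memory and $q\ge2$ queries per example must satisfy $\log q\cdot\log(sq)=\Omega(N)$, so the square root is necessary (Theorem 5). The product $O(N\log^2N)$ is attained along the whole trade-off (Theorem 4).
- If $N$ is not known, then $sq=2^{\Omega(N)}$ (Theorem 5).

The algorithms are deterministic. The lower bounds hold for randomized learners with unlimited computation and arbitrary hypotheses.

## 2 Preliminaries

The alphabet $\Sigma$ has a fixed size $k\ge2$, on which asymptotic constants may depend. The null string is $\lambda$, and $\oplus$ denotes symmetric difference. A *factor* of a string is a contiguous substring, possibly null.

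The target is a regular language whose minimum state DFA $A$ has at most $N$ states, counting the dead state if there is one. Examples have length at most $m$, and we assume $N,m\ge2$. A DFA $H$ is *correct* on a string $\gamma$ if $\gamma\notin L(H)\oplus L(A)$. Otherwise $\gamma$ is a *counterexample* to $H$.

For a minimal DFA $H$ with at most $N$ states, $V(H)$ denotes a set of at most $N$ strings, each of length less than $N$, that contains $\lambda$ and distinguishes every two states of $H$. Partition refinement finds such a set in polynomial time.

At step $t$ a *learner* receives a string $\alpha_t$ with its correct label, poses membership queries, and updates its memory. It has no other access to earlier examples. Its hypothesis $M_t$ is determined by its memory. It *uses $s$ bits and $q$ queries* on a target if, in every run with that target, it keeps at most $s$ bits between steps and poses at most $q$ queries in each step. It is *consistent* if $M_t$ is always correct on $\alpha_1,\dots,\alpha_t$.

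In the lower bounds we allow more. The updates and the hypothesis may also depend on $t$ and on a random string $R$, neither of which counts as memory. The hypothesis may be any language. Such a learner is *weakly consistent* on a target if, for every fixed sequence $\alpha_1,\dots,\alpha_t$, the hypothesis $M_t$ is correct on the whole sequence with probability at least $2/3$.

We use the following properties of the algorithm *L\** [Angluin, 1987]. It poses membership queries and produces a conjecture. Each time it is given a counterexample, it poses further queries and produces a new conjecture. Every conjecture is a minimal DFA with no more states than $A$, and at most $N-1$ counterexamples can be given. The total running time is polynomial in $N$ and the length of the longest counterexample.

## 3 The *IID* Algorithm

*IID* starts from the DFA that rejects everything. It keeps the set $P$ of prefixes of the examples it has misclassified, and a set $V$ of suffixes that initially contains only $\lambda$. For each $\gamma\in P\cup P\Sigma$ it obtains $E(\gamma)=\{v\in V\mid\gamma v\in L(A)\}$ from the teacher. An extra element $d_0$ stands for the dead state. It is its own successor, and $E(d_0)=\emptyset$.

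If two members of $P\cup\{d_0\}$ have the same value of $E$, but their successors under a letter $\sigma$ differ on some $v\in V$, then $\sigma v$ is added to $V$. When no such pair remains, the values of $E$ become the states of the hypothesis.

Let the target be $\{b,aa,aaa,aaaa\}$ and let the examples be $(b,+)$, $(a^5,-)$, $(aa,+)$. After the first example, $V=\{\lambda,b\}$ and $L(M_1)=\{b\}$. The second example agrees with $M_1$ and is discarded. The third gives $P=\{\lambda,a,b,aa\}$, and the only suffix that can be added is $a$. Table 1 shows the result.

| $\gamma$ | $E(\gamma)$ for $V=\{\lambda,b\}$ | $E(\gamma)$ for $V=\{\lambda,b,a\}$ |
|---|---|---|
| $\lambda$ | $\{b\}$ | $\{b\}$ |
| $a$ | $\emptyset$ | $\{a\}$ |
| $b$ | $\{\lambda\}$ | $\{\lambda\}$ |
| $aa,\ aaa$ | $\{\lambda\}$ | $\{\lambda,a\}$ |
| $d_0,\ ab,\ ba,\ bb,\ aab$ | $\emptyset$ | $\emptyset$ |

Table 1: An execution in which *IID* forgets an example.

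The members of $P\cup\{d_0\}$ now have distinct values, so the refinement stops. Since $E(aaa)=E(aa)$, the hypothesis $M_3$ accepts the negative example $a^5$.

We have followed the worked example of [Parekh, Nichitiu & Honavar, 1997] in letting $d_0$ take part in the refinement. Their pseudocode omits it, and under that reading $M_1$ already rejects $b$. Their consistency proof assumes that a discarded string will end in one of the states obtained by splitting its former state. This fails because splitting also redirects transitions.

## 4 *SAL* – An Incremental Algorithm That Does Not Forget

The *splice and audit learner* (*SAL*) does not discard an example until it has established that the example lies in a simply described language on which the hypothesis is entirely correct. It never learns which language this is. Instead, before changing its hypothesis, it tests one string from every language with so simple a description.

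Fix an integer $\rho$ with $1\le\rho\le N$, and put $w=\lfloor N/\rho\rfloor$.

A *piece* of a string $\alpha$ is a factor of $\alpha$ or a letter of $\Sigma$. Let $S_i(\alpha)$ be the set of concatenations of $i$ pieces of $\alpha$, which we call *splices*. Since $\lambda$ is a piece, $\{\lambda\}=S_0(\alpha)\subseteq S_1(\alpha)\subseteq\cdots$.

A *barrier* $\Phi$ of width $w$ has the state set $W=\{1,\dots,w\}$ and consists of

- an entry set $I_\sigma\subseteq W$ for each $\sigma\in\Sigma$, and
- a transition function $\tau:W\times\Sigma\to W\cup\{\uparrow,\downarrow\}$, where $\uparrow$ and $\downarrow$ are treated as absorbing states.

A string $\sigma\eta$ with $\sigma\in\Sigma$ *crosses* $\Phi$ if $\eta$ leads from some state of $I_\sigma$ to $\uparrow$. The *zone* $Z(\Phi)$ is the set of strings none of whose factors crosses $\Phi$. The number of barriers of width $w$ is

$$C=2^{kw}(w+2)^{kw}=(2w+4)^{kw}.$$

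**Algorithm**

**Input:** The bound $N$, the parameter $\rho$, a sequence of labeled examples, and a teacher.

**Output:** After each example $\alpha_t$, a DFA $M_t$ that is correct on $\alpha_1,\dots,\alpha_t$.

```
begin
  1) Start L* and let H be its first conjecture. Set M = H and ℓ = 0.

  2) Wait for an example α. Set ℓ = max(ℓ, |α|).

  3) (Splice) for each γ in S_ρ(α)·V(H)
        – Pose the membership query for γ.
        – if H is not correct on γ then goto step 6.

  4) (Audit) for each barrier Φ of width w
        if Z(Φ) ∩ (L(M) ⊕ L(H)) contains a string of length at most ℓ
        then
          – Pose the membership query for a shortest such string γ.
          – if H is not correct on γ then goto step 6.

  5) Set M = H, output M, discard α, and goto step 2.

  6) Give γ to L*, let H be its new conjecture, and goto step 3.
end
```

### 4.1 Example

Let the target consist of the strings over $\{a,b\}$ that contain $b^6$. Its states $0,\dots,6$ count consecutive $b$'s. Take $N=7$ and $\rho=3$. The first conjecture rejects everything.

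Suppose the learner observes $(abaab,-)$. No splice of three pieces contains $b^6$, so step 3 finds no counterexample and the example is discarded.

Consider the barrier that uses a single state $p$, with $I_a=\emptyset$, $I_b=\{p\}$, $\tau(p,a)={\downarrow}$ and $\tau(p,b)={\uparrow}$. Its zone is the set of strings without the factor $bb$. The zone contains the discarded example, and the hypothesis is correct on all of it.

Suppose that the next conjecture to reach step 4 accepted the strings with at least two $b$'s. It would misclassify $abaab$. The audit string for this barrier is $bab$, which the teacher rejects. Thus the conjecture is refuted without the example being recovered.

### 4.2 Correctness Proof

The following lemma says that a suitable barrier always exists. Its width does not depend on the length of the example.

**Lemma 1:**
Let $H$ be a minimal DFA with at most $N$ states that is correct on $S_\rho(\alpha)V(H)$. Then there is a barrier $\Phi$ of width $\lfloor N/\rho\rfloor$ such that $\alpha\in Z(\Phi)$ and $H$ is correct on every string of $Z(\Phi)$.

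**Proof:**
We work in the product of $A$ and $H$. Let $\pi(\gamma)$ be the pair of states reached on $\gamma$, and let $p\cdot\gamma$ be the pair reached on $\gamma$ from the pair $p$. Put $D_i=\pi(S_i(\alpha))$. Then $D_0\subseteq\cdots\subseteq D_\rho$, and

$$p\in D_{i-1}\text{ and }\eta\text{ a piece of }\alpha\quad\Longrightarrow\quad p\cdot\eta\in D_i.\tag{1}$$

Although the product may have $N^2$ states, we have $|D_\rho|\le N$. Indeed, suppose that $\gamma,\gamma'\in S_\rho(\alpha)$ reach the same state of $A$. For each $v\in V(H)$ the strings $\gamma v$ and $\gamma'v$ have the same label, and $H$ is correct on both. Hence $\gamma$ and $\gamma'$ reach the same state of $H$.

Moreover, since $\lambda\in V(H)$, the two states of any pair in $D_\rho$ are both accepting or both rejecting.

The $\rho$ sets $D_i\setminus D_{i-1}$ are disjoint, so one of them has at most $\lfloor N/\rho\rfloor$ elements. Fix this $i$ and take $W=D_i\setminus D_{i-1}$ as the state set of $\Phi$. Unused states can be added to reach the exact width. Define

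$$I_\sigma=\{p\cdot\sigma\mid p\in D_{i-1}\}\cap W,\qquad
\tau(p,\sigma)=\begin{cases}p\cdot\sigma&\text{if }p\cdot\sigma\in W,\\ \downarrow&\text{if }p\cdot\sigma\in D_{i-1},\\ \uparrow&\text{if }p\cdot\sigma\notin D_i.\end{cases}$$

Suppose that a factor $\sigma\eta$ of $\alpha$ crosses $\Phi$. Then $p\cdot\sigma\eta'\notin D_i$ for some $p\in D_{i-1}$ and some prefix $\eta'$ of $\eta$. Since $\sigma\eta'$ is a piece, this contradicts (1). Therefore $\alpha\in Z(\Phi)$.

Finally, let $\gamma$ be a counterexample to $H$, so that $\pi(\gamma)\notin D_i$. Let $\gamma_2$ be the shortest prefix of $\gamma$ with $\pi(\gamma_2)\notin D_i$. Let $\gamma_1$ be the longest prefix of $\gamma_2$ with $\pi(\gamma_1)\in D_{i-1}$, which exists because $\pi(\lambda)\in D_0$. Write $\gamma_2=\gamma_1\sigma\eta$.

The letter $\sigma$ is a piece, so (1) and the choice of $\gamma_1$ give $\pi(\gamma_1\sigma)\in I_\sigma$. While $\eta$ is read, the run stays in $W$ until the last letter takes it out of $D_i$. Thus $\sigma\eta$ crosses $\Phi$, and $\gamma\notin Z(\Phi)$. $\square$

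**Theorem 1:**
*SAL* is consistent on every target with at most $N$ states.

**Proof:**
Step 6 is executed at most $N-1$ times in the whole run, so the processing of each example terminates. We show by induction on $t$ that there are barriers $\Phi_1,\dots,\Phi_t$ of width $w$ such that, for all $j\le t$,

$$\alpha_j\in Z(\Phi_j)\quad\text{and}\quad M_t\text{ is correct on }Z_j=\{\gamma\in Z(\Phi_j):|\gamma|\le|\alpha_j|\}.$$

The theorem follows because $\alpha_j\in Z_j$.

*Base Case:* For $t=0$ there is nothing to prove.

*Induction Hypothesis:* The claim holds for $M_{t-1}$ with the barriers $\Phi_1,\dots,\Phi_{t-1}$.

*Induction Proof:* The DFA $M_t$ has passed step 3 with $\alpha=\alpha_t$, so Lemma 1 supplies $\Phi_t$. It has also passed step 4 with $M=M_{t-1}$.

Suppose that $M_t$ is not correct on some $\gamma'\in Z_j$ with $j<t$. Since $M_{t-1}$ is correct on $\gamma'$, we have $\gamma'\in Z(\Phi_j)\cap(L(M_{t-1})\oplus L(M_t))$. Also $|\gamma'|\le|\alpha_j|\le\ell$. So the audit for $\Phi_j$ queried a string $\gamma$ of this intersection with $|\gamma|\le|\gamma'|$.

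This $\gamma$ lies in $Z_j$, so $M_{t-1}$ is correct on it. The two hypotheses disagree on $\gamma$, so $M_t$ is not correct on it. Then $M_t$ would have failed the audit, a contradiction. $\square$

**Theorem 2:**
The hypothesis of *SAL* changes at most $N-1$ times and never has more states than $A$. Let $P$ consist of one string leading to each state of $A$, with $\lambda\in P$. Once the examples include the $O(N^2)$ strings of $(P\cup P\Sigma)V(A)$, in any order, the hypothesis is isomorphic to $A$.

**Proof:**
The first sentence holds because every $M_t$ is a conjecture from a single run of *L\**.

Once the stated strings have appeared, $M_t$ is correct on them by Theorem 1. The strings of $P$ then lead to states of $M_t$ that are pairwise distinguished by $V(A)$, and by the size bound $M_t$ has no other states. This gives a bijection between the states of $A$ and those of $M_t$. It preserves the start state and acceptance, because $\lambda\in P$ and $\lambda\in V(A)$.

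Let $\gamma,\gamma'\in P$, and suppose that $\gamma\sigma$ and $\gamma'$ reach the same state of $A$. The states they reach in $M_t$ behave alike on $V(A)$, so they are equal. Hence transitions are preserved too. $\square$

### 4.3 Complexity Analysis

An example has at most $m(m+1)/2+k+1\le(m+k)^2$ pieces. One execution of step 3 therefore poses at most

$$Q=N(m+k)^{2\rho}$$

queries, and one execution of step 4 poses at most $C$. On the first pass for an example we have $H=M$, so step 4 poses none. There are at most $N-1$ further passes in the entire run.

Every string given to *L\** has length at most $\rho m+N$, so *L\** uses polynomial time and space in total. Hence the processing of any $n$ consecutive examples takes at most

$$nQ+F\ \text{ queries},\qquad\text{where }F=N(Q+C)+\mathrm{poly}(N,m).\tag{2}$$

**Theorem 3:**
With $\rho=\lceil\sqrt N\rceil$, *SAL* runs in time $(mN)^{O(\sqrt N)}$ per example. Its total space, including working space, is polynomial in $N$ and $m$.

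**Proof:**
Here $w\le\sqrt N$, so $Q$ and $C$ are both $(mN)^{O(\sqrt N)}$. Splices and barriers can be enumerated in polynomial space. It remains to find the audit strings.

The zone $Z(\Phi)$ is accepted by a DFA whose states are the subsets of $W$, all accepting, and a dead state. It starts at $\emptyset$. From $U$ on $\sigma$ it moves to the dead state if ${\uparrow}\in\tau(U,\sigma)$, and otherwise to $I_\sigma\cup(\tau(U,\sigma)\cap W)$. Its product with $M$ and $H$ has $G\le(2^w+1)N^2$ states, and a transition of the product can be computed without constructing the rest.

For each length $0,1,\dots,\ell$ in turn, we look for a path of that length to a state representing $Z(\Phi)\cap(L(M)\oplus L(H))$. We try every midpoint and recurse on the two halves, as in [Savitch, 1970]. The recursion has depth $O(\log m)$, so it takes polynomial space and time $G^{O(\log m)}\,\mathrm{poly}(N,m)=(mN)^{O(\sqrt N)}$. $\square$

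A smaller $\rho$ makes splicing cheaper and auditing more expensive. Audits are rare, so their cost can be spread over many examples at the expense of memory.

**Theorem 4:**
Given $N$, $m$ and $1\le\rho\le N$, there is a deterministic consistent learner with DFA hypotheses that uses

$$q=2N(m+k)^{2\rho}\ \text{ queries}\qquad\text{and}\qquad s=\mathrm{poly}(N,m)\cdot(2N/\rho+4)^{kN/\rho}\ \text{ bits}.$$

In particular, if $m\le N^{O(1)}$ and $\rho\le\sqrt N$, then $\log q\cdot\log(sq)=O(N\log^2N)$.

**Proof:**
Append each arriving example to a queue. Run *SAL* on the queued examples in order, removing each when its processing ends, until the queue is empty or $2Q$ queries have been posed in this step. The state of *SAL* at a query has polynomial size, so it can be suspended and resumed.

Output the current $M$, modified on the finitely many queued strings so as to agree with their labels. By Theorem 1 this hypothesis is correct on all the examples.

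Suppose that the queue was empty and has since been nonempty at the end of $n$ consecutive steps. Then $2nQ$ queries have been spent on at most $n$ examples, and (2) gives $n\le F/Q$. So the queue never holds more than $F/Q+1\le\mathrm{poly}(N,m)\cdot C$ examples.

Under the final assumptions, $\log q=O(\rho\log N)$ and $\log(sq)=O((N/\rho)\log N)$. $\square$

## 5 Lower Bounds

A hard instance must defeat the learner twice. While an example is available, queries must not reveal that it will matter. Once it matters, queries must not recover it. We arrange both with a product of two-element sets from which one string, or a small neighborhood of it, has been removed.

### 5.1 Punctured Cubes

Let $s,q,d,r\ge1$, $0\le q'\le q$ and $0\le h<r$ be integers. Put $n=300s$, and fix distinct tags $\langle1\rangle,\dots,\langle n\rangle$ of length $g=\lceil\log_kn\rceil$. A *cube* is a language

$$K=\langle u\rangle\{x_1,y_1\}\{x_2,y_2\}\cdots\{x_r,y_r\},\qquad x_i,y_i\in\Sigma^d,\quad x_i\ne y_i.$$

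The *ball* $B$ consists of the strings of $K$ that differ from the *center* $\langle u\rangle x_1\cdots x_r$ in at most $h$ of the $r$ blocks. We call $K\setminus B$ a *punctured cube*. The fraction removed is

$$\varepsilon=2^{-r}\sum_{i\le h}\binom ri.$$

**Lemma 2:**
Suppose that

$$k^d\ge4,\qquad(k^d-1)^{h+1}\ge20q',\qquad12000\,sq\,\varepsilon\le1.\tag{3}$$

Then no learner has all of the following properties on sequences of at most $2n$ examples of length $g+rd$:

1. It uses $s$ bits and $q'$ queries on the empty target.
2. It uses $s$ bits and $q$ queries on every cube.
3. It is weakly consistent on every cube and every punctured cube.

**Proof:**
Assume there is such a learner. Choose its random string $R$, uniform strings $X_1,\dots,X_n\in\Sigma^{rd}$, and a uniform index $u\le n$, all independently. Write $X=(X_1,\dots,X_n)$. We compare two experiments.

- In Experiment 0, $x\in\Sigma^{rd}$ is a fresh uniform string, and the target is $K$.
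- In Experiment 1, $x=X_u$, and the target is $K\setminus B$.

In both, $x_1,\dots,x_r$ are the blocks of $x$, and each $y_i$ is drawn independently and uniformly from $\Sigma^d\setminus\{x_i\}$. These choices define $K$ and $B$. Then $z_1,\dots,z_n$ are drawn independently and uniformly from $K$. The learner receives

$$\langle1\rangle X_1,\ \dots,\ \langle n\rangle X_n,\quad z_1,\ \dots,\ z_n,$$

labeled by the target. The target and the sequence are independent of $R$. So in either experiment the final hypothesis is inconsistent with probability at most $1/3$.

Define the *ideal run* on the same strings as follows. In its first half, all labels and all answers are negative. In its second half, labels and answers are given according to $K$.

The first half is a legitimate run on the empty target, and depends only on $(R,X)$. It ends with a memory $Y$ of at most $s$ bits, so $Y$ takes fewer than $2^{s+1}$ values. It poses at most $nq'$ queries. Since $u$ is independent of them, the expected number that begin with $\langle u\rangle$ is at most $q'$.

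Let $\mathcal E$ be the event that the second half of the ideal run terminates after at most $nq$ queries, that none of its queries or examples lies in $B$, and that its final hypothesis accepts the center. We write $\Pr_0$ and $\Pr_1$ for probabilities in the two experiments.

*The event is unlikely in Experiment 1.* Fix $R,X,u$. A string can lie in $K\setminus B$ only if it begins with $\langle u\rangle$, differs from the center in at least $h+1$ blocks, and equals $y_i$ in each such block $i$. For a fixed string this has probability at most $(k^d-1)^{-(h+1)}$. By (3), the probability that some ideal first-half query lies in $K\setminus B$ is at most $1/20$.

Suppose that this does not happen and that $\mathcal E$ holds. The first $n$ examples are negative, since one is the center and the others have different tags. So the real run coincides with the ideal run, and its final hypothesis accepts the negative example $\langle u\rangle X_u$. Hence

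$$\Pr\nolimits_1[\mathcal E]\le\tfrac13+\tfrac1{20}.\tag{4}$$

*The event is likely in Experiment 0.* Given $R,X,u$, a fixed string beginning with $\langle u\rangle$ lies in $K$ with probability at most $(2/k^d)^r\le2^{-r}\le\varepsilon$. So some example or query of the ideal first half lies in $K$ with probability at most $(q'+1)\varepsilon\le1/20$. Otherwise the real and ideal runs coincide. Thus, with probability at least $2/3-1/20$, the ideal second half terminates after at most $nq$ queries, with at most $s$ bits of memory and a hypothesis that accepts every $z_j$.

Given $R$ and $K$, memories of at most $s$ bits describe fewer than $2^{s+1}$ hypotheses at time $2n$. The probability that one of them rejects more than $1/20$ of $K$ and yet accepts every $z_j$ is at most $2^{s+1}e^{-n/20}\le1/20$.

Let $\mathcal G$ be the event that the ideal second half terminates after at most $nq$ queries, with a hypothesis accepting at least $19/20$ of $K$. We have shown that $\Pr_0[\mathcal G]\ge2/3-2/20$.

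Now condition on $R,X,u$, the set $K$, and the $z_j$. These determine the ideal run, and hence $\mathcal G$. The center is still uniform in $K$, because each pair $(x_i,y_i)$ is equally likely to occur in either order. On $\mathcal G$, the center is therefore rejected with probability at most $1/20$.

Likewise, each second-half query or example lies in $B$ with probability at most $\varepsilon$. On $\mathcal G$ there are at most $n(q+1)\le600sq$ of them, so by (3) one of them lies in $B$ with probability at most $1/20$. Hence

$$\Pr\nolimits_0[\mathcal E]\ge\tfrac23-\tfrac4{20}.\tag{5}$$

*The two probabilities are close.* The event $\mathcal E$ is determined by $(R,Y,u,x)$ together with the $y_i$ and $z_j$. The conditional distribution of the latter is the same in both experiments. So it is enough to compare the two distributions of $(R,Y,u,x)$.

In Experiment 0, $x$ is independent of $(R,Y,u)$. The relative entropy of the distribution in Experiment 1 with respect to that in Experiment 0 is therefore, in nats,

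$$\frac1n\sum_{j=1}^nI(X_j;R,Y)\ \le\ \frac1nI(X;R,Y)\ =\ \frac1nI(X;Y\mid R)\ \le\ \frac{(s+1)\ln2}{300s}\ \le\ \frac1{200}.$$

The first inequality uses the independence of the $X_j$. By Pinsker's inequality,

$$|\Pr\nolimits_0[\mathcal E]-\Pr\nolimits_1[\mathcal E]|\le\sqrt{1/400}=1/20.$$

But by (4) and (5) the difference is at least $1/12$, a contradiction. $\square$

### 5.2 The Cost of Consistency

**Theorem 5:**
Let $s,q\ge1$ and $\mu=\min(N,m)$. Suppose that, for examples of length at most $m$, a learner is weakly consistent and uses $s$ bits and $q$ queries on every target with at most $N$ states.

(a) We have $3\lceil\log_k(21q)\rceil\,\lceil\log_2(12000sq)\rceil+2>\mu$. In particular, $\max(s,q)=2^{\Omega(\sqrt\mu)}$.

(b) If the learner is also weakly consistent on every target with at most $N^2$ states, with no limit on its resources there, then $sq=2^{\Omega(\mu)}$.

(c) If the learner poses no query before its first positive example, then $sq=2^{\Omega(\mu)}$.

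**Proof:**
We first count states. Condition (3) implies $2^r\ge1/\varepsilon\ge n$, so $g\le r$ and the examples have length at most $r(d+1)$.

A DFA for a cube needs $g$ states for the tag, at most $2d-1$ for each block, an accepting state and a dead state. This is at most $2dr+2$ in total.

When $h=0$, the punctured cube needs at most $dr$ further states. These follow the center after the tag, enter the DFA for the cube at the first deviation, and lead to the dead state if there is no deviation. The total is at most $3dr+2$. For general $h$, we instead add a counter of the blocks $y_i$ read, capped at $h+1$. This gives at most $(h+2)(2dr+2)$ states.

(a) Take $q'=q$, $h=0$, $d=\lceil\log_k(21q)\rceil$ and $r=\lceil\log_2(12000sq)\rceil$. Then $\varepsilon=2^{-r}$ and (3) holds. If $3dr+2\le\mu$, all the targets and examples of Lemma 2 are admissible, which contradicts the lemma.

(b) Take $q'=q$, $d=2$, $r=\lceil8\ln(12000sq)\rceil$ and $h=\lfloor r/4\rfloor$. Hoeffding's inequality gives $\varepsilon\le e^{-r/8}$. Also $(k^2-1)^{h+1}\ge3^{r/4}\ge e^{r/8}\ge20q$. So (3) holds. If $4r+2\le\mu$, the examples are admissible, cubes have at most $N$ states, and punctured cubes have at most $N^2$. This contradicts Lemma 2. Hence $\mu<32\ln(12000sq)+6$.

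(c) Take $q'=0$, $d=2$, $h=0$ and $r=\lceil\log_2(12000sq)\rceil$. Then (3) holds, and as in (a) we obtain $\mu<6r+2$. $\square$

Let $m=N$. If $q$ is polynomial in $N$, part (a) gives $s=2^{\Omega(N/\log N)}$. Any smaller memory is defeated within $600s$ examples. So, up to that size, memory must grow linearly with the number of examples. No repair of *IID* can therefore have all the properties claimed for it.

Part (b) applies to every consistent learner that is given no bound on the number of states. For $m=N$ it is tight up to the constant in the exponent. A learner can simply test each conjecture of *L\** on all strings no longer than the longest example, using polynomial space and $2^{O(N)}$ queries.

## 6 Discussion

Membership queries can replace the storage of examples at a cost whose exponent is $\sqrt N$, up to a logarithmic factor. Two features of *SAL* that *IID* lacks are necessary for any subexponential cost. By Theorem 5(b), the learner must have a bound on the number of states, and a quadratically loose bound is not enough. By Theorem 5(c), it must pose queries even while the empty hypothesis agrees with every example it has seen.

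In related work, Sindhu and Meinke observed that *IID* can produce a hypothesis with undefined transitions [Sindhu & Meinke, 2012]. That defect is separate from the one in Section 3, where every hypothesis is a complete DFA. Their algorithm *IDS* retains every input string, as does the incremental version of *RPNI* [Dupont, 1996].

The closest algorithmic idea is that of Smetsers, Volpato, Vaandrager and Verwer [Smetsers *et al.*, 2014]. They compare successive conjectures of *L\** so that the length of a shortest counterexample never decreases. Our audit uses the same device of querying a shortest disagreement, once within each zone. Their guarantee protects an example only if the hypothesis is correct on all strings up to its length. Lemma 1 replaces that exponential requirement by a subexponential test.

Several standard ideas enter the proofs. The use of distinguishing suffixes to bound $|D_\rho|$ comes from conformance testing [Vasilevskii, 1973; Chow, 1978]. The choice of a thin layer is the argument behind the length–width inequality for networks [Moore & Shannon, 1956]. Forbidden factors play a related role in property testing of regular languages [Alon *et al.*, 2001; Bathie, Fijalkow & Mascle, 2025]. Lemma 2 combines combination locks [Moore, 1956], Occam's razor [Blumer *et al.*, 1987], and the usual information bound for the index problem (see [Kremer, Nisan & Ron, 1999]).

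Memory lower bounds are also known for continual learning [Chen, Papadimitriou & Peng, 2022; Knoblauch & Diethe, 2026]. They concern other concept classes and learners without a teacher. Here the learner may ask again for the label of any string, so the lower bound must show that it cannot tell which string to ask about.

Two questions remain open. The first is the factor $\log N$ between the exponents of Theorems 3 and 5. The second concerns very long examples. Our upper bound has the exponent $O(\sqrt N\log(mN))$, while the lower bound stops growing at $m=N$. We do not know whether polynomial space and $\mathrm{poly}(m)\,2^{O(\sqrt N)}$ queries per example suffice.
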